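# A Short Stability Proof: Velocity-Regularized Momentum and Its Exact Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main stability theorem for Velocity-Regularized Adam (VRAdam). It asserts that the optimizer's momentum model has a contracting quadratic Lyapunov function on a quadratic loss whenever the learning rate is below the edge of stability. **The theorem is false as stated.** With momentum $0.9$ and the recommended gate parameters, we exhibit an attracting orbit of period four well below the edge. We then prove the theorem's entire conclusion for exactly those parameters for which it is true. The stability proof takes one change of variables and one application of the Cauchy–Schwarz inequality, and it also covers arbitrary step size switching. A second short argument gives exponential stability in cases where no quadratic Lyapunov function exists. Finally, we show that the accompanying stochastic convergence bound is also false.

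## 1 Introduction

Momentum methods are often run with learning rates large enough to make the iterates oscillate. Vaidhyanathan et al. (2026) proposed to damp these oscillations with a gate that lowers the learning rate as the velocity grows. Their Theorem 4.1 claims that, on a quadratic loss, the gated method is globally exponentially stable and has a common quadratic Lyapunov function throughout the stability range of ordinary momentum.

The difficulty is that the gate changes the step size in time with the oscillation. This can feed energy into the motion even when every fixed step size is stable. As a result, the published statement has no proof, and we do not claim one. The strongest possible replacement keeps the conclusion and gives a necessary and sufficient hypothesis. We prove that replacement.

Our contributions are:

- explicit counterexamples to the published stability theorem (Section 4.1);
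- a short proof of its conclusion, in every dimension, under an exact condition (Section 4.2);
- exponential stability under a second condition, which is weaker than the auxiliary inequality used in the published proof (Section 4.3);
- a counterexample to the published stochastic bound (Section 4.4).

Our exact threshold coincides with a sufficient condition that Ugrinovskii et al. (2022) obtained for the heavy ball method from the circle criterion. We add the direct proof and show that the threshold is necessary for this particular gate.

## 2 Background

**The gated method.** Let $H\succ0$ be a symmetric $d\times d$ matrix with largest eigenvalue $L$. Fix $\beta\in[0,1)$, $\alpha_0,\beta_3>0$ and $\alpha_1\in(0,\infty]$. The momentum model of VRAdam, called VRMomentum, acts on the loss $\frac12x^\top Hx$ by

$$
v_t=\beta v_{t-1}+(1-\beta)Hx_{t-1},\qquad x_t=x_{t-1}-\eta_tv_t, \tag{1}
$$

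where

$$
\eta_t=\eta(\|v_t\|^2),\qquad \eta(s)=\frac{\alpha_0}{1+\min(\beta_3s,\alpha_1)}.
$$

We write $z_t=(x_t,v_t)$ and

$$
\eta_{\min}=\frac{\alpha_0}{1+\alpha_1},\qquad \rho=\frac{1-\beta}{1+\beta},\qquad B=\frac2\rho,
$$

with $\eta_{\min}=0$ if $\alpha_1=\infty$. For a constant step size $\eta$, the edge of stability is $\eta L=B$.

**The published claim.** Two properties are at issue.

- **(S)** There are $C>0$ and $q\in(0,1)$ such that $\|z_t\|\le Cq^t\|z_0\|$ for all $z_0$ and $t$.
- **(Q)** There are $P\succ0$ and $\epsilon\in(0,1)$ such that $z_t^\top Pz_t\le(1-\epsilon)z_{t-1}^\top Pz_{t-1}$ for all $z_0$ and $t\ge1$.

Property (Q) implies (S) by equivalence of norms. Theorem 4.1 of Vaidhyanathan et al. asserts both when $\alpha_0L<B$, or when $\eta_{\min}L<B$ and the clip is active.

## 3 Method

**Eliminating the position.** By (1), $(1-\beta)Hx_{t-1}=v_t-\beta v_{t-1}$. Hence $(v_t,v_{t-1})$ is an invertible linear function of $z_{t-1}$. Multiplying the position update by $(1-\beta)H$ gives

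$$
v_{t+1}=\big((1+\beta)I-(1-\beta)\eta_tH\big)v_t-\beta v_{t-1}.
$$

Fix an orthonormal eigenbasis of $H$. Let $a,b$ be the coordinates of $v_t,v_{t-1}$ along a basis vector with eigenvalue $h$. A step of size $\eta$ becomes

$$
(a,b)\longmapsto(\tau a-\beta b,\ a),\qquad \tau=(1+\beta)(1-\rho\eta h). \tag{2}
$$

**Measuring step sizes by angles.** Define

$$
\omega(s)=\arccos(1-\rho s)\quad(0\le s\le B),\qquad \psi=\arcsin\rho\in(0,\pi/2].
$$

Then $\tau=(1+\beta)\cos\omega(\eta h)$. Since $(1+\beta)\cos\psi=2\sqrt\beta$, every angle $\varphi$ satisfies

$$
(1+\beta)\cos(\varphi\mp\psi)=2\sqrt\beta\cos\varphi\pm(1-\beta)\sin\varphi. \tag{3}
$$

## 4 Analysis

### 4.1 Counterexamples

**Without the clip.** If $\alpha_1=\infty$, then $\eta_t\|v_t\|\le\alpha_0/(2\sqrt{\beta_3})$, so

$$
\|x_t\|\ge\|x_0\|-\frac{t\alpha_0}{2\sqrt{\beta_3}}.
$$

Take $v_0=0$ and let $\|x_0\|\to\infty$. Property (S) would force $Cq^t\ge1$ for every $t$. It therefore fails at every learning rate.

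**With the recommended clip.** Take

$$
d=1,\quad H=1,\quad \beta=\tfrac9{10},\quad \beta_3=1,\quad \alpha_1=10,\quad \alpha_0=\tfrac{2331}{106}.
$$

Then $\alpha_0L<22<38=B$. For $c=\sqrt{5/106}$, the gate gives $\eta(4c^2)=37/2$ and $\eta(c^2)=21$. Two steps of (1) read

$$
(x,v):\qquad c\,(29,-1)\longmapsto c\,(-8,2)\longmapsto c\,(-29,1).
$$

The update is an odd map, so this orbit has period four, and both (S) and (Q) fail. Appendix A shows that the orbit is attracting. It also shows that runs started at $v_0=0$ can fail to converge below the edge.

### 4.2 Stability of VRMomentum

**Theorem 1 (Exact condition for quadratic stability).** *Property (Q) holds if and only if*

$$
\alpha_1<\infty,\qquad \alpha_0L<B,\qquad \omega(\alpha_0L)-\omega(\eta_{\min}L)<2\psi. \tag{4}
$$

*In that case (Q) and (S) hold, with the same constants, for every sequence of step sizes in $[\eta_{\min},\alpha_0]$.*

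*Proof of sufficiency.* The function $s\omega'(s)=\sqrt{s/(B-s)}$ is increasing, so $\omega(\alpha_0h)-\omega(\eta_{\min}h)$ increases with $h$. For each eigenvalue $h$, the angles $\omega(\eta h)$ with $\eta\in[\eta_{\min},\alpha_0]$ therefore form a compact subset of some interval $(\varphi-\psi,\varphi+\psi)\subseteq(0,\pi)$. By (3), there is $r\in(0,1-\beta)$ such that all these step sizes satisfy

$$
|\delta|\le r\sin\varphi,\qquad\text{where }\delta=\tau-2\sqrt\beta\cos\varphi.
$$

Put $u=a\cos\varphi-\sqrt\beta\,b$ and $w=a\sin\varphi$, and define

$$
V(a,b)=u^2+w^2=(a-\sqrt\beta\,b\cos\varphi)^2+\beta b^2\sin^2\varphi.
$$

The second expression, the bound $|\delta a|\le r|w|$, and Cauchy–Schwarz give

$$
\begin{aligned}
V(\tau a-\beta b,a)&=(\sqrt\beta\,u+\delta a)^2+\beta w^2\\
&\le(\beta+r)(u^2+rw^2)+\beta w^2\\
&\le(\beta+r)\,V(a,b),
\end{aligned} \tag{5}
$$

where the last line uses $\beta+r<1$.

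If $\beta>0$, then $V$ is positive definite. If $\beta=0$, then $|\tau|\le r$, and we use $a^2+\frac{1-r^2}{2}b^2$ instead, which contracts by the factor $\frac{1+r^2}{2}$. Summing over the eigenbasis proves (Q), and hence (S). ∎

*Proof of necessity.* Restrict the form in (Q) to the invariant plane belonging to an eigenvector with $h=L$, and call the restriction $V(a,b)$. Rescaling a state with $a\ne0$ makes the gate take any value in $(\eta_{\min},\alpha_0)$. Homogeneity and continuity therefore give

$$
V(\tau a-\beta b,a)\le(1-\epsilon)V(a,b)\quad\text{for all }(a,b)\text{ and all }\eta\in[\eta_{\min},\alpha_0]. \tag{6}
$$

If $|\tau|\ge1+\beta$, the polynomial $\lambda^2-\tau\lambda+\beta$ is nonpositive at $1$ or at $-1$, so it has a real root with $|\lambda|\ge1$. The map (2) multiplies $(\lambda,1)$ by $\lambda$, contradicting (6). This proves the first two conditions in (4).

Suppose the third fails. Then the angles $\omega(\eta L)$ cover an interval $[\varphi-\psi,\varphi+\psi]\subset(0,\pi)$. In particular, $\psi<\pi/2$ and $c=\cos\varphi/\cos\psi$ lies in $(-1,1)$. The numbers

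$$
y_\pm=\pm\sin\varphi-c\sin\psi
$$

satisfy $y_+y_-=c^2-1<0$. So there is a random variable $y$ with values in $\{y_+,y_-\}$ and mean zero. From $(y-y_+)(y-y_-)=0$ we get $\mathbb Ey^2=1-c^2$.

Since $c+y_\pm\sin\psi=\cos(\varphi\mp\psi)$, both values of $\tau=(1+\beta)c+(1-\beta)y$ are allowed in (6). With this $\tau$, the map (2) sends

$$
(1,\ c-y)\longmapsto(c+y,\ 1).
$$

Both random vectors have second moment matrix $\left(\begin{smallmatrix}1&c\\c&1\end{smallmatrix}\right)$. Thus $V$ has the same positive expectation on both, contradicting (6). ∎

**The threshold in closed form.** Let $\kappa=1+\alpha_1<\infty$. Condition (4) is equivalent to $\alpha_0L<B_Q$, where

$$
B_Q=\begin{cases}
B,&4\beta\alpha_1\le(1-\beta)^2,\\[4pt]
\dfrac{2(1-\beta)\kappa}{(1+\beta)(1+\kappa)-4\sqrt{\beta\kappa}},&\text{otherwise.}
\end{cases} \tag{7}
$$

To see this, write $\omega(s)=2\arcsin\sqrt{s/B}$. As $s$ runs from $0$ to $B$, the difference $\omega(s)-\omega(s/\kappa)$ increases strictly from $0$ to $2\arcsin\sqrt{\alpha_1/\kappa}$. The final value is at most $2\psi$ exactly in the first case of (7).

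In the second case the difference equals $2\psi$ at a unique $s<B$. The half-angles $A,A'$ at that point satisfy $A-A'=\psi$, and therefore

$$
\sin^2A+\sin^2A'-2\sin A\sin A'\cos\psi=\sin^2\psi.
$$

Substituting $\sin^2A=s/B$ and $\sin^2A'=s/(\kappa B)$ gives (7).

The published threshold is thus correct precisely when $\alpha_1$ is finite and $4\beta\alpha_1\le(1-\beta)^2$.

**The clipped regime.** Suppose $0<\eta_{\min}L<B$. Applying the sufficiency proof to the single step size $\eta_{\min}$ gives a quadratic form that contracts at every clipped step. This recovers the valid part of the published alternative hypothesis. It gives no global conclusion, since the clip is inactive near the origin.

### 4.3 Quadratic vs. nonquadratic Lyapunov functions

By (6), a quadratic form cannot distinguish the gate from arbitrary switching. A nonquadratic energy can use the fact that the gate is nonincreasing.

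**Theorem 2 (Exponential stability from monotonicity of the gate).** *Property (S) holds if $\alpha_1<\infty$ and*

$$
\alpha_0L<B_S:=\frac{2(1+\alpha_1)}{\alpha_1+\rho}.
$$

*In particular, $\alpha_0L<2$ suffices for every $\beta$ and every finite $\alpha_1$.*

*Proof.* For each eigenvalue $h$, put

$$
k=(1-\beta)h,\qquad m=1-\rho\eta_{\min}h,\qquad \gamma=1-\beta-\frac{k(\alpha_0-\eta_{\min})}{1+m}.
$$

The hypothesis gives $(\alpha_0-\eta_{\min})h<1+m$, so $|m|<1$ and $\gamma>0$.

Let $n,a,b$ be the corresponding coordinates of $v_{t+1},v_t,v_{t-1}$. Set $X=n-ma$, $Y=b-ma$ and $e=k(\eta_t-\eta_{\min})\ge0$. Then (2) reads $X+\beta Y=-ea$. Multiply the identity

$$
n^2-a^2=2aX+\frac{2X^2}{1+m}-\frac{1-m}{1+m}(n+a)^2
$$

by $e$ and discard the last term. This yields

$$
e(n^2-a^2)\le-2\beta XY-2(\beta+\gamma)X^2\le\beta Y^2-(\beta+2\gamma)X^2. \tag{8}
$$

The function $G(s)=\int_0^s(\eta(\sigma)-\eta_{\min})\,d\sigma$ is concave and satisfies $0\le G(s)\le\alpha_0s$. With sums running over the eigenbasis, concavity gives

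$$
G(\|v_{t+1}\|^2)-G(\|v_t\|^2)\le\sum\frac ek\,(n^2-a^2). \tag{9}
$$

The positive definite form $W(a,b)=a^2-2mab+b^2$ satisfies $W(n,a)-W(a,b)=X^2-Y^2$. Define

$$
E_t=G(\|v_t\|^2)+\sum\frac{(\beta+\gamma)W(a,b)+\gamma(a-mb)^2}{k}.
$$

By (8) and (9),

$$
E_{t+1}-E_t\le-\sum\frac\gamma k\Big[(b-ma)^2+(a-mb)^2\Big].
$$

Since $|m|<1$, both $E_t$ and the last sum lie between positive constant multiples of $\|z_{t-1}\|^2$. Hence $E_t$ contracts by a fixed factor, which proves (S). ∎

### 4.4 Convergence Analysis

Theorem 4.2 of Vaidhyanathan et al. concerns VRAdam on an objective $F$ that is bounded below and has a Lipschitz gradient, with bounded unbiased gradient estimates $g_t$. Its hypotheses allow momentum $\beta_1=0$. In one dimension the update is then

$$
\theta_t=\theta_{t-1}-\eta(g_t^2)\,\frac{g_t}{\sqrt{\hat m_t}+\varepsilon},
$$

where $\hat m_t$ is the average of $g_1^2,\dots,g_t^2$ with weights proportional to $\beta_2^{t-1},\dots,\beta_2^0$.

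Take $\alpha_0=N^{-1/2}$ and $\beta_2=1-1/N$, keep all other data fixed, and let $J$ be an independent uniform index in $\{0,\dots,N-1\}$. The published bound then asserts that $\mathbb E[F'(\theta_J)^2]=O(\ln N/\sqrt N)$.

**Proposition 3 (Failure of the stochastic bound).** *Let $\beta_1=0$, $\beta_3=1$, $\alpha_1=10$ and $\varepsilon>0$. There are an objective, gradient estimates and an initial point satisfying these hypotheses for which $\mathbb E[F'(\theta_J)^2]\ge1/18$ for every $N\ge2$.*

The proof is in Appendix B. The gate depends on the current gradient estimate and biases the update, so it cannot be treated as a deterministic schedule.

## 5 Benchmarks

Table 1 compares the thresholds by evaluating their formulas. The last column is the auxiliary inequality $\alpha_0^2L<2(1+\beta)\eta_{\min}$, which the published proof uses although it is not a hypothesis of the theorem.

| $\alpha_1$ | Claimed, $B$ | Exact for (Q), $B_Q$ | Sufficient for (S), $B_S$ | Auxiliary bound |
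|---|---|---|---|---|
| $1/360$ | 38 | 38 | 36.2 | 3.79 |
| $1$ | 38 | 1.20 | 3.80 | 1.90 |
| $10$ | 38 | 0.215 | 2.19 | 0.345 |
| $19$ | 38 | 0.174 | 2.10 | 0.190 |

*Table 1: Upper limits on $\alpha_0L$ at $\beta=0.9$, rounded.*

Adding the auxiliary inequality as a hypothesis does not repair (Q). For example, $\alpha_1=10$ and $\alpha_0L=1/3$ satisfy it but exceed $B_Q$. It does imply (S) through Theorem 2, because $(1+\beta)(\alpha_1+\rho)\le(1+\alpha_1)^2$.

## 6 Related Work

**Absolute stability.** Lessard et al. (2016) analyze momentum methods as feedback systems and exhibit a heavy ball cycle. The closest result to Theorem 1 is Theorem 3 of Ugrinovskii et al. (2022), which proves global convergence of heavy ball for sector-bounded gradients. Their parameter region is (7) after a change of notation. Their proof combines the circle criterion, Šiljak's positive realness test and a Schur–Cohn–Marden root count for a quartic. In our setting, estimate (5) replaces all three and supplies an explicit Lyapunov function. It also avoids the entrywise bounds, Schur complement and matrix convexity argument of Vaidhyanathan et al.

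Shorten and Narendra (2003) and Mason and Shorten (2003) study when two linear systems share a quadratic Lyapunov function. Our second moment argument is an explicit instance of the standard dual obstruction to such a function.

**Lyapunov functions for momentum.** The form $V$ is the classical one that a constant-coefficient recurrence of type (2) multiplies by exactly $\beta$. Merkulov and Oseledets (2023) apply it to momentum with a fixed step size. The form $W$ is the Störmer–Verlet invariant, whose role for heavy ball is developed by Orvieto (2023). Adding an integral of the nonlinearity, as in Theorem 2, is the classical Lur'e–Postnikov construction. It corresponds to the kinetic energy in Hamiltonian descent (Maddison et al., 2018).

**Dynamics and bias of gated updates.** Itin (2026) identifies the VRAdam gate with a nonconvex kinetic energy and analyzes its period-two orbits above the edge of stability. That work also reports numerical period-four orbits above the edge, and a cycle below it, for other kinetic energies. The mechanism behind Proposition 3 is the known bias of gradient clipping under asymmetric noise (Chen et al., 2020; Koloskova et al., 2023).

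## 7 Discussion

**Limitations.** Like the published stability theorem, Theorems 1 and 2 concern quadratic losses without second moment scaling or weight decay. Our matrix $P$ depends on $H$, which the published statement permits, although its proof seeks a block-diagonal one. We have not determined the exact parameter region for (S) alone, and we do not give a corrected stochastic bound.

**Summary and future work.** VRMomentum has a contracting quadratic Lyapunov function exactly when its step sizes correspond to a closed interval of angles inside $(0,\pi)$ of length less than $2\psi$. One Cauchy–Schwarz estimate proves the contraction. For $\beta=0.9$ and $\alpha_1=10$, exponential stability holds for $\alpha_0L<418/191$ and fails at $\alpha_0L=2331/106$. We leave open where it first fails.

## Appendix A: Robustness of the counterexample

**The cycle is attracting.** Let $d=1$, $H=1$, $\beta_3=1$ and $\alpha_1=10$. For $a^2<10$, the gated map (2) has Jacobian

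$$
\begin{pmatrix}\sigma(a)&-\beta\\1&0\end{pmatrix},\qquad \sigma(a)=1+\beta-(1-\beta)\,\eta(a^2)\,\frac{1-a^2}{1+a^2}.
$$

Along the cycle of Section 4.1, $\sigma$ alternates between $803/1260$ and $-2/185$. The two-step Jacobian has determinant $0.81$ and trace

$$
-1.8-\tfrac{2}{185}\cdot\tfrac{803}{1260}\in(-1.81,\,0).
$$

Its characteristic polynomial is thus positive at $\pm1$ and has constant term $0.81$, so both eigenvalues lie in the open unit disk. The four-step Jacobian is its square. Hence the cycle attracts an open set of initial states.

**Starting from rest.** We use the stable manifold theorem in the following form (Palis and de Melo, 1982, Chapter 2). A hyperbolic fixed point of a $C^1$ diffeomorphism persists under $C^1$-small perturbations. Its local stable manifold is tangent to the stable eigenspace and varies continuously in the $C^1$ topology.

Keep $d,H,\beta_3,\alpha_1$ as above and take $\alpha_0=3/(1-\beta)$, so that $\alpha_0L<B$ for $\beta>1/2$. For $a^2<10$, the update is the odd map

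$$
T_\beta(a,b)=\Big((1+\beta)a-\frac{3a}{1+a^2}-\beta b,\ a\Big),
$$

which extends smoothly to $\beta=1$. With $p=1/\sqrt2$, the map $T_1$ sends $(p,0)\mapsto(0,p)\mapsto(-p,0)$. So $(p,0)$ is a fixed point of $-T_1\circ T_1$, with Jacobian

$$
\begin{pmatrix}7/3&-1\\-4/3&1\end{pmatrix}.
$$

The eigenvalues are $3$ and $1/3$, and the stable eigenvector $(1,2)$ is transverse to the line $b=0$. For every $\beta<1$ sufficiently close to $1$, the local stable manifold of the perturbed fixed point therefore still meets this line.

A point of the intersection corresponds to an initial state with $v_0=0$. Since $(-T_\beta\circ T_\beta)^2=T_\beta^4$, its trajectory converges to a nonzero periodic orbit.

## Appendix B: Proof of Proposition 3

Let $F(0)=0$ and $F'(\theta)=\frac13\max(-1,\min(\theta,1))$. Then $F\ge0$ and $F'$ is Lipschitz. Set $g_t=F'(\theta_{t-1})+\xi_t$, where the pairs $(\xi_t,Z_t)$ are independent and

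$$
(\xi_t,Z_t)=\begin{cases}(8/3,\ -3/10)&\text{with probability }1/3,\\(-4/3,\ 1/6)&\text{with probability }2/3.\end{cases}
$$

The estimates are unbiased and satisfy $|g_t|\le3$.

Since $\mathbb EZ_t=1/90>0$, the strong law of large numbers shows that the partial sums of $Z_t$ are almost surely bounded below. Choose $M\ge0$ so that the event

$$
\mathcal A=\{Z_1+\dots+Z_t\ge-M\text{ for all }t\}
$$

has probability at least $1/2$. Take $\theta_0=1+M$. None of these choices depends on $N$.

Suppose that $\theta_0,\dots,\theta_{t-1}\ge1$. Then $g_1,\dots,g_t\in\{3,-1\}$, so

$$
1+\varepsilon\le\sqrt{\hat m_t}+\varepsilon\le3(1+\varepsilon).
$$

The gate equals $\alpha_0/10$ when $g_t=3$ and $\alpha_0/2$ when $g_t=-1$. In either case,

$$
\theta_t-\theta_{t-1}\ge\frac{\alpha_0}{1+\varepsilon}\,Z_t.
$$

Because $\alpha_0\le1$, induction shows that on $\mathcal A$ we have $\theta_t\ge\theta_0-M=1$ for all $t$. On that event $F'(\theta_J)=1/3$, and hence $\mathbb E[F'(\theta_J)^2]\ge1/18$. ∎
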